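# Optimal Size of Regular Smooth Reformulations of Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Value-at-Risk (CVaR) of $m$ equally probable losses is the average of the $m-p$ largest ones. It has a linear reformulation with one auxiliary variable and $\binom{m}{p}$ constraints, and another with $m+1$ auxiliary variables and $2m$ constraints. We study what is possible between these extremes. Assume that $\varepsilon\le p/m\le 1-\varepsilon$ and $q_0(\varepsilon)\le q\le m+1$, where $q_0(\varepsilon)$ is a constant. We prove that the least number of constraints in a linear reformulation with $q$ auxiliary variables, valid for all loss vectors, is exactly
$$2^r\big(m-(r-1)(q-1)\big),\qquad r=\lfloor m/(q-1)\rfloor .$$
The minimum is unchanged if smooth convex objectives and constraints satisfying Slater's condition are allowed. When $k=m-p\ge2$ is fixed the answer is different: $(k+o(1))m$ constraints are necessary and sufficient for having $o(m)$ auxiliary variables.

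## 1 Introduction

The discrete Conditional Value-at-Risk is one of the Generalized Order-Value functions surveyed by Martínez [7]. Given losses $f_1(x),\dots,f_m(x)$ and $1\le p<m$, one discards the $p$ smallest losses and averages the remaining $k=m-p$. The quotient $\alpha=p/m$ is the confidence level. Writing $I=\{1,\dots,m\}$, the problem is to minimize $T(f_1(x),\dots,f_m(x))$, where
$$T(y)=\max\Big\{\sum_{i\in S}y_i \;\Big|\; S\subseteq I,\ |S|=k\Big\}.$$

Section 5 of [7] removes the nonsmoothness of $T$ in two ways. The first uses one auxiliary variable and $\binom mp$ constraints. The second, which goes back to Rockafellar and Uryasev [12] and to Ogryczak and Tamir [8], uses $m+1$ auxiliary variables and $2m$ constraints. We ask how many constraints are needed when $q$ auxiliary variables are available, and whether nonlinear smooth constraints help.

The closest earlier result is due to Grande, Padrol and Sanyal [4]. The function $T$ is the support function of the hypersimplex
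$$\Delta=\{w\in[0,1]^m\mid w_1+\dots+w_m=k\},$$
and they proved that $\Delta$ has extension complexity $2m$ if $m\ge6$ and $2\le k\le m-2$. This settles the linear case when $q$ is unrestricted.

For restricted $q$, the only further bound we know in the literature is the standard count of vertices, in the spirit of Goemans [3]. For $N$ constraints it gives $\binom mp\le\sum_{j\le q}\binom Nj$. Roughly, this means $N\gtrsim q\,2^{H(\alpha)m/q}$, where $H$ is the binary entropy. At $\alpha=0.99$ one has $H(\alpha)\approx0.08$.

Our main result, Theorem 4.1, gives the exact value of $N$ when $\alpha\in[\varepsilon,1-\varepsilon]$ and $q_0(\varepsilon)\le q\le m+1$. It is attained by splitting the scenarios into $q-1$ nearly equal blocks. The value is about $(q-1)2^{m/(q-1)}$ and does not depend on the confidence level. The lower bound holds for all *regular* smooth reformulations, a class that contains the linear ones and the convex ones that satisfy Slater's condition.

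Several ideas in the proof come from elsewhere. We start from the factorization of Yannakakis [14]. We bound a dimension by means of a random order, as in the coding lemma of Paturi, Pudlák and Zane [9]. Emdin, Kulikov, Mihajlin and Slezkin [2] combined that lemma with the weights $2^t/t$, which also appear below, to show that block encodings of parity by clauses are nearly optimal. The use of many almost disjoint sets through one index is borrowed from locally decodable codes [5]. The new ingredients are Lemmas 4.2 and 4.3, which remove the factor $H(\alpha)$ with no error term, and the argument that accounts for the last auxiliary variable.

Section 2 defines reformulations and lists examples. Section 3 extracts a combinatorial structure from their optimality conditions. The main theorem is proved in Section 4. Section 5 treats the case in which few losses are averaged, and Section 6 states what remains open.

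## 2 Definitions and examples

A *smooth reformulation* with $q$ auxiliary variables and $N$ constraints consists of differentiable functions $\varphi_0,\dots,\varphi_N:\mathbb R^m\times\mathbb R^q\to\mathbb R$ such that, for all $y\in\mathbb R^m$,
$$T(y)=\min_{u}\{\varphi_0(y,u)\mid \varphi_c(y,u)\le0,\ c=1,\dots,N\}, \tag{1}$$
the minimum being attained. It is applied by substituting $y_i=f_i(x)$. Affine equality constraints are omitted, since they can be removed by eliminating auxiliary variables. The reformulation is *linear* if all the functions $\varphi_c$ are affine.

For $w\in\mathbb R^m$, consider the reformulated version of minimizing $T(y)-w^Ty$:
$$\text{Minimize } \varphi_0(y,u)-w^Ty\ \text{ subject to }\ \varphi_c(y,u)\le0,\ c=1,\dots,N. \tag{2}$$
The point $y=0$ minimizes $T(y)-w^Ty$ if and only if $w\in\Delta$. We call the reformulation *regular* if its KKT conditions detect this fact. That is, some feasible point $(0,u^*)$ is a KKT point of (2) for all $w\in\Delta$ and for no other $w$.

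**Lemma 2.1** *Assume that $\varphi_0,\dots,\varphi_N$ are convex and that the non-affine constraints hold strictly at some feasible point. Then, the reformulation is regular. In particular, linear reformulations are regular.*

*Proof.* Let $u^*$ attain the minimum in (1) for $y=0$. By (1), $(0,u^*)$ solves (2) if and only if $0$ minimizes $T(y)-w^Ty$. Under the stated assumptions, the solutions of (2) are its KKT points [11, Section 28]. □

We denote by $N(m,k,q)$ the least number of constraints of a regular reformulation with $q$ auxiliary variables. Since unused variables may be added, it is nonincreasing in $q$.

### 2.1 Examples

1. **One auxiliary variable**

   Minimize $z$ subject to $z\ge\sum_{i\in S}y_i$ for all $S$ with $|S|=k$. Here $q=1$ and $N=\binom mp$.

2. **Blocks of scenarios**

   Split $I$ into blocks $I_1,\dots,I_g$ and consider
   $$\text{Minimize } k\xi+\sum_{l=1}^g z_l\ \text{ subject to }\ z_l\ge\sum_{i\in J}(y_i-\xi)\ \text{ for all } J\subseteq I_l,\ l=1,\dots,g. \tag{3}$$
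   Minimization in $z$ leaves $k\xi+\sum_i\max\{0,y_i-\xi\}$, whose minimum in $\xi$ is $T(y)$ [7, Lemma 5.1]. So (3) is a linear reformulation with $q=g+1$. The case $g=m$ is that of [8, 12], and $g=1$ is that of Künzi-Bay and Mayer [6]. Intermediate groupings are a familiar device in stochastic programming [13].

   Let $F$ be the piecewise-linear function on $[0,\infty)$ that interpolates $2^t$ at the integers. If all blocks have $r=\lfloor m/g\rfloor$ or $r+1$ elements, the number of constraints in (3) is
   $$E(m,g)\equiv gF(m/g)=2^r\big(m-(r-1)g\big). \tag{4}$$

3. **A reformulation that is not regular**

   The constraints of Example 1 are equivalent to the single smooth convex constraint
   $$\sum_{|S|=k}\max\Big\{0,\sum_{i\in S}y_i-z\Big\}^2\le0 .$$
   Its gradient vanishes on the feasible set, so (2) has no KKT points. Thus, some regularity is necessary for a nontrivial lower bound.

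## 3 Optimality conditions

The following theorem contains all that we will use about regular reformulations.

**Theorem 3.1** *Assume that a regular reformulation has $q$ auxiliary variables and $N$ constraints. Then, there is a family of at most $N$ nonzero vectors $v_c\in\mathbb R^m_+$, with supports $B_c$, and there are sets $A_c\subseteq B_c$ with $|A_c|\le k$, such that:*

*(a) For all $i\in I$ and all $S\subseteq I$ with $|S|=k$, some $c$ satisfies $i\in B_c$ and $B_c\cap S=A_c$.*

*(b) With $s_c=\sum_{j\in A_c}v_{cj}$, the vectors $(v_c,s_c)\in\mathbb R^{m+1}$ span a space of dimension at most $q$.*

*Proof.* Consider only the constraints that are active at $(0,u^*)$, and evaluate all gradients there. Regularity says that the affine map $\pi(\lambda)=\nabla_y\varphi_0+\sum_c\lambda_c\nabla_y\varphi_c$ sends
$$\Lambda=\{\lambda\ge0\mid G\lambda=-\nabla_u\varphi_0\}$$
onto $\Delta$. Here $G$ is the matrix with $q$ rows whose columns are the vectors $\nabla_u\varphi_c$. Delete the coordinates that vanish on all of $\Lambda$. Then $\Lambda$ contains a strictly positive point, so its affine hull is $\mathcal A=\{\lambda\mid G\lambda=-\nabla_u\varphi_0\}$.

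The functions $\pi_i$ and $1-\pi_i$ have minimum zero on $\Lambda$. By Linear Programming duality, there are $a_{ci},a'_{ci}\ge0$ such that, on $\mathcal A$,
$$\pi_i(\lambda)=\sum_c\lambda_ca_{ci},\qquad 1-\pi_i(\lambda)=\sum_c\lambda_ca'_{ci}. \tag{5}$$
Define $v_{ci}=a_{ci}+a'_{ci}$, $s_c=\sum_ia_{ci}$ and $A_c=\{i\mid a_{ci}>0\}$. On $\mathcal A$ we have $\sum_c\lambda_cv_{ci}=1$ and $\sum_c\lambda_cs_c=k$. Therefore, each column of the matrix with rows $(v_c,s_c)$ is orthogonal to the kernel of $G$. So this matrix has rank at most $q$.

For $|S|=k$, choose $\lambda^S\in\Lambda$ such that $\pi(\lambda^S)$ is the indicator vector of $S$. If $\lambda^S_c>0$, then (5) gives $a_{cj}=0$ for $j\notin S$ and $a'_{cj}=0$ for $j\in S$. Hence $B_c\cap S=A_c$ and $s_c=\sum_{j\in A_c}v_{cj}$. We keep the indices $c$ such that $v_c\ne0$ and $\lambda_c^S>0$ for some $S$. Then (b) holds, and (a) follows from $\sum_c\lambda^S_cv_{ci}=1$. □

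From now on, the indices $c$ will be called *rows*. We say that $c$ *agrees* with $S$ if $B_c\cap S=A_c$, and that $c$ is a row *through* $i$ if $i\in B_c$. The span of the vectors $v_c$ is denoted by $V$.

## 4 Fixed confidence levels

**Theorem 4.1** *For every $\varepsilon\in(0,1/2]$ there exists $q_0(\varepsilon)$ such that, whenever $\varepsilon m\le k\le(1-\varepsilon)m$ and $q_0(\varepsilon)\le q\le m+1$,*
$$N(m,k,q)=E(m,q-1).$$
*The minimum is attained by the linear reformulation (3).*

For the lower bound, we distribute both the number of rows and the dimension of $V$ among the scenarios. We then show that each scenario receives a large share of one or the other.

We first fix the constants. Let $a=\varepsilon/8\le1/16$ and $\kappa=a^7/1152$. By dominated convergence, there is an integer $M$ such that
$$Ma\ge e^{2/a}\quad\text{and}\quad\int_0^\infty ue^{-u}(1-e^{-u/a})^M\,du\le\frac{a^3}{8}. \tag{6}$$
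Choose an integer $g_0$ such that
$$g_0\ge\frac{2(M+2)}{\varepsilon a^2},\qquad g_0\ge\frac2\kappa,\qquad m+1\le e^{\varepsilon^2m/16}\ \text{ for all } m\ge g_0, \tag{7}$$
and put $q_0=g_0+1$.

Throughout this section, $\varepsilon m\le k\le(1-\varepsilon)m$ and $g_0\le g\le m$. We write
$$r=\lfloor m/g\rfloor,\qquad\gamma=2^r,\qquad\theta=(r-1)2^r,$$
so that $E(m,g)=\gamma m-\theta g$. The function $F$ is convex and coincides with $\gamma t-\theta$ on $[r,r+1]$. For all $t\ge0$ and all integers $h\ge0$,
$$F(t)+\theta\ge\gamma t,\qquad 2^t\le F(t)\le e^t,\qquad F(t+h)=2^hF(t). \tag{8}$$

### 4.1 Random orders

Assign to the scenarios independent exponential *clocks* with mean one. We say that $i$ *leads* a set $B\ni i$ if it has the smallest clock in $B$. Given a linear space $U$ of vectors indexed by scenarios, $i$ is a *pivot* of $U$ if it leads the support of some vector of $U$. Let $\sigma_i(U)$ be the probability of this event.

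**Lemma 4.1** *We have $\sum_i\sigma_i(U)=\dim U$. If $B\ni i$ is the support of a vector $v\in U$, then $\sigma_i(U)\ge1/|B|$.*

*Assume, in addition, that $v'\in U$ is not proportional to $v$, that its support $B'$ contains $i$, and that $|B'|\le|B|$. If every nonzero vector of $U$ has at least $\nu$ nonzero entries, then*
$$\sigma_i(U)\ge\frac1{|B|}+\frac{\nu}{8|B|^2}. \tag{9}$$

*Proof.* Order the coordinates by their clocks. An echelon basis shows that there are exactly $\dim U$ pivots. Moreover, $i$ leads $B$ with probability $1/|B|$. This proves the first two claims.

Let $Y=B\cup B'$. By inclusion and exclusion,
$$\sigma_i(U)\ge \frac1{|B|}+\frac1{|B'|}-\frac1{|Y|}\ge\frac2{|B|}-\frac1{|Y|}.$$
The vector $v'_iv-v_iv'$ is nonzero, so it has at least $\nu$ nonzero entries $j\in Y\setminus\{i\}$. For each such $j$, the vector $v'_jv-v_jv'$ vanishes at $j$ but not at $i$. Hence $i$ is a pivot if it is first in $Y$, and also if it is second in $Y$ after one of these $j$. This gives
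$$\sigma_i(U)\ge\frac1{|Y|}+\frac{\nu}{|Y|^2}.$$
Averaging the two bounds and using $|Y|\le2|B|$, we obtain (9). □

For sets $D$ and $W$, define the *cost*
$$\tau_W(D)=|D\cap W|+a\,|D\setminus W|.$$
It is nondecreasing in $W$, and $a|D|\le\tau_W(D)\le|D|$. The next lemma says that sufficiently many sets of cost at most $\tau$ are as useful as one set of size $\tau$.

**Lemma 4.2** *Let $D_1,\dots,D_{M+1}$ contain $i$. Define $W_0=\{i\}$, $W_j=W_{j-1}\cup D_j$ and $x_j=|D_j\setminus W_{j-1}|$. Assume that $\tau_{W_{j-1}}(D_j)\le\tau$ for all $j$. Then, $i$ leads at least one of the sets $D_j$ with probability at least*
$$\frac1\tau+\frac{a^3x_{M+1}}{8\tau^2}.$$

*Proof.* Condition on the clock of $i$ being $t$. Let $P_j(t)$ be the probability that $i$ leads one of $D_1,\dots,D_j$, with $P_0=0$.

The clocks in $D_j\setminus W_{j-1}$ all exceed $t$ with probability $e^{-tx_j}$, independently of those in $W_{j-1}$. When this happens we try $D_j$, and otherwise we try the earlier sets. Since $|D_j\cap W_{j-1}|\le\tau-ax_j$,
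$$P_j\ge e^{-tx_j}e^{-t(\tau-ax_j-1)}+(1-e^{-tx_j})P_{j-1}.$$
In terms of $d_j=1-e^{t(\tau-1)}P_j$, this reads
$$d_j\le(1-e^{-tx_j})d_{j-1}-e^{-tx_j}(e^{atx_j}-1). \tag{10}$$
Since $d_0=1$ and $x_j\le\tau/a$, induction gives $d_M\le(1-e^{-t\tau/a})^M$. Write $x=x_{M+1}$. One more use of (10) yields
$$d_{M+1}\le tx\big[(1-e^{-t\tau/a})^M-ae^{-t\tau/a}\big].$$
The required probability is $\int_0^\infty e^{-t\tau}(1-d_{M+1})\,dt$. Substituting $u=t\tau$, we see that it is at least
$$\frac1\tau+\frac{x}{\tau^2}\Big[\frac{a^3}{(1+a)^2}-\int_0^\infty ue^{-u}(1-e^{-u/a})^M\,du\Big].$$
By (6), the bracket is at least $a^3/8$. □

### 4.2 The share of one scenario

In the final argument we will need to set aside a few scenarios. Let $X\subseteq I$ satisfy $|X|\le r/2$. Write $B'_c=B_c\setminus X$, and let $V'$ be the space obtained from $V$ by deleting the coordinates in $X$. For $i\notin X$ define
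$$\omega_i=\sum_{c:\ i\in B_c}\frac1{|B'_c|},\qquad\sigma_i=\sigma_i(V'),\qquad\eta_i=\omega_i+\theta\sigma_i-\gamma .$$
By Lemma 4.1,
$$\sum_{i\notin X}\eta_i\le N+\theta\dim V'-\gamma(m-|X|). \tag{11}$$
For a fixed $i\notin X$ and a row $c$ through $i$, put
$$\beta_c=(r-1)\Big(\sigma_i-\frac1{|B'_c|}\Big)+\frac{|B_c\cap X|}{r}\ \ge 0 .$$
We say that $c$ is *$\mu$-tight* at $i$ if $|B'_c|\le r/a^2$ and $\beta_c<\mu$.

**Lemma 4.3** *For all $i\notin X$ we have $\eta_i\ge0$. Moreover, assume that $0<\mu\le1$ and that the vectors $(v_c,s_c)$ of the rows that are $\mu$-tight at $i$, if any, are all proportional. Then, $\eta_i\ge\gamma a^3\mu/36$.*

*Proof.* Only rows through $i$ are considered.

*Step 1. A neighborhood of $i$.* Start with $W_0=\{i\}$. For $j=1,\dots,M$, consider the sets $B'_c\not\subseteq W_{j-1}$ with $\tau_{W_{j-1}}(B'_c)\le r/a$. If there are none, stop. Otherwise, let $D_j$ be one of least cost and put $W_j=W_{j-1}\cup D_j$.

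Each $D_j$ has at most $r/a^2$ elements. So the last $W_j$, together with $X$, has at most $(M+1)r/a^2$ elements. By (7) and $m\ge gr$, this is at most $\lfloor\varepsilon m/2\rfloor$. Choose a set $W$ that contains both and has exactly $\lfloor\varepsilon m/2\rfloor$ elements.

For each row write
$$w_c=|B'_c\cap W|,\qquad x_c=|B'_c\setminus W|,\qquad h_c=|B_c\cap X|,\qquad\tau_c=w_c+ax_c .$$
We claim that
$$\tau_c\le r/a\ \Longrightarrow\ \sigma_i\ge\frac1{\tau_c}+\frac{a^3x_c}{8\tau_c^2}. \tag{12}$$
If $x_c=0$, this is Lemma 4.1. If $x_c>0$, then $B'_c$ was a candidate at every stage. So all $M$ stages were completed, each with cost at most $\tau_c$. Lemma 4.2 with $D_{M+1}=B'_c$ gives (12), because $x_{M+1}\ge x_c$.

Suppose that some row has $x_c>0$ and $\tau_c<1/a$. Then $D_1,\dots,D_M$ are distinct sets of size at most $\tau_c/a$. By (6) and (8),
$$\omega_i\ge Ma/\tau_c\ge F(2\tau_c)/\tau_c .$$
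Now (12) and (8) give $\omega_i+\theta\sigma_i\ge2\gamma$, and both claims of the lemma follow. Thus we may assume that
$$x_c=0\quad\text{or}\quad\tau_c\ge1/a\qquad\text{for every row } c. \tag{13}$$

*Step 2. A random set of $k$ scenarios.* Choose $S\cap W$ uniformly among all subsets of $W$. Complete it to a set $S$ of size $k$ by a uniformly chosen subset of $I\setminus W$ of the appropriate size. Whatever $S\cap W$ is, $I\setminus W$ contains at least $\varepsilon m/2$ members of $S$ and at least $\varepsilon m/2$ non-members.

Given $S\cap W$, any prescribed membership pattern on $x$ elements outside $W$ has probability at most $e^{-2ax}$. To see this, we distinguish two cases.

- If $x\le\varepsilon m/4$, reveal the elements one by one. At each step at least $\varepsilon m/4$ elements of each kind remain, so each outcome has probability at most $1-\varepsilon/4\le e^{-2a}$.
- If $x>\varepsilon m/4$, regard $S\setminus W$ as a sample of independent choices with the same density, conditioned on its size. That size is a mode of the binomial distribution, so it has probability at least $1/(m+1)$. By (7), the pattern has probability at most $(m+1)e^{-\varepsilon x/2}\le e^{-\varepsilon x/4}$.

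Consequently, row $c$ agrees with $S$ with probability $Q_c\le2^{-w_c-h_c}e^{-2ax_c}$. Define $R_c=F(\tau_c+h_c)/\tau_c$. By (8) and (13),
$$Q_cR_c\le\frac{e^{-ax_c}}{\tau_c}\le\frac1{\tau_c(1+ax_c)}\le\frac1{\tau_c+x_c}\le\frac1{|B'_c|}.$$
By Theorem 3.1(a), for each $S$ we may select a row $c(S)$ through $i$ that agrees with $S$. Then $\omega_i\ge\sum_cQ_cR_c\ge\mathbb E[R_{c(S)}]$, so
$$\eta_i\ge\mathbb E\big[R_{c(S)}+\theta\sigma_i-\gamma\big]. \tag{14}$$

*Step 3. A bound for each row.* If $\tau_c>r/a\ge16r$, then
$$R_c\ge2^{\tau_c}/\tau_c\ge2^{\tau_c/2}\ge2\gamma. \tag{15}$$
If $\tau_c\le r/a$, then $|B'_c|\le r/a^2$ and, by (12),
$$\sigma_i-\frac1{|B'_c|}\le\Big(\sigma_i-\frac1{\tau_c}\Big)+\frac{x_c}{\tau_c^2}\le\frac9{a^3}\Big(\sigma_i-\frac1{\tau_c}\Big).$$
In this case (8) gives
$$R_c+\theta\sigma_i-\gamma\ge\frac{\gamma h_c}{\tau_c}+\theta\Big(\sigma_i-\frac1{\tau_c}\Big)\ge\frac{\gamma a^3\beta_c}{9}. \tag{16}$$
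By (15) and (16), the quantity averaged in (14) is always nonnegative, which proves $\eta_i\ge0$. It is at least $\gamma a^3\mu/9$ when $c(S)$ is not $\mu$-tight.

*Step 4. Proportional tight rows.* If there are no $\mu$-tight rows, the second claim is already proved. Otherwise, let $(v,s)$ be the vector of one of them. By hypothesis, if a $\mu$-tight row agrees with $S$, then $\sum_{l\in S}v_l=s$.

The support of $v$ has at most $r/a^2+r/2<|W|$ elements, so $v_j=0$ for some $j\in W$. Exchanging $i$ and $j$ preserves the distribution of $S$. With probability $1/2$ exactly one of them belongs to $S$, and then the exchange alters $\sum_{l\in S}v_l$. So this sum differs from $s$ with probability at least $1/4$. In that event $c(S)$ is not $\mu$-tight, and (14) gives $\eta_i\ge\gamma a^3\mu/36$. □

### 4.3 The exact number of constraints

*Proof of Theorem 4.1.* Put $g=q-1$. The upper bound is (4). Assume, by contradiction, that a regular reformulation has $N<\gamma m-\theta g$ constraints.

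We first take $X=\emptyset$. By (11) and Lemma 4.3,
$$0\le\sum_{i\in I}\eta_i<\theta(\dim V-g).$$
Since $\dim V\le g+1$, it follows that $r\ge2$, $\dim V=q$ and $\sum_i\eta_i<\theta$. We draw two consequences.

(A) *If $v_c$ and $v_{c'}$ are proportional, so are $(v_c,s_c)$ and $(v_{c'},s_{c'})$.* Indeed, by Theorem 3.1(b) and $\dim V=q$, deleting the last coordinate is injective on the span of the vectors $(v_c,s_c)$.

(B) *No set $Z$ with $|Z|\le r-1$ contains the supports of two independent vectors of $V$.* Otherwise $Z$ would contain two pivots of $V$ for every order. This would give $\sum_{i\in Z}\eta_i\ge2\theta-\gamma(r-1)=\theta$, which is impossible since all $\eta_i\ge0$.

We now choose $X$ again. If $V$ contains a nonzero vector $v^0$ with at most $(r-1)/2$ nonzero entries, let $X$ be its support and put $\rho=|X|$. Otherwise, put $X=\emptyset$ and $\rho=r$. In both cases every nonzero vector of $V'$ has at least $r/2$ nonzero entries. In the first case this follows from (B). From here on, $\eta_i$, $\sigma_i$ and tightness refer to this $X$.

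Let $\mu=a^4\rho/(32r)$, fix $i\notin X$, and let $c,c'$ be $\mu$-tight at $i$, with $|B'_{c'}|\le|B'_c|$. If the restrictions of $v_c$ and $v_{c'}$ to $I\setminus X$ were not proportional, (9) would give
$$\beta_c\ge(r-1)\,\frac{r/2}{8(r/a^2)^2}\ge\frac{a^4}{32}\ge\mu .$$
So they are proportional, and $v_c-tv_{c'}$ vanishes outside $X$ for some $t>0$.

If $X=\emptyset$, this difference is zero. If $X\neq\emptyset$, it is a multiple of $v^0$ by (B). Tightness implies that each of $B_c$ and $B_{c'}$ has fewer than $\mu r<|X|/2$ elements in $X$. Thus $v_c$ and $v_{c'}$ have a common zero in $X$, and the difference is again zero.

By (A), the second part of Lemma 4.3 applies. Hence $\eta_i\ge\gamma\kappa\rho/r$ for all $i\notin X$. There are at least $m/2\ge gr/2\ge r/\kappa$ such indices. So, by (11),
$$N+\theta\dim V'\ge\gamma(m-|X|)+\gamma\rho .$$
If $X\ne\emptyset$, then $\rho=|X|$ and $\dim V'\le g$. If $X=\emptyset$, then $\dim V'=g+1$ and $\gamma\rho\ge\theta$. In both cases $N+\theta g\ge\gamma m$, a contradiction. □

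**Corollary 4.1** *Assume that $\varepsilon$ is fixed, $\varepsilon m\le k\le(1-\varepsilon)m$ and $m$ is large enough. Among regular reformulations, the least number of auxiliary variables is:*

*(a) exactly $\lceil m/2\rceil+1$, if $2m$ constraints are allowed;*

*(b) $(1+o(1))\,m/((d-1)\log_2m)$, if $m^d$ constraints are allowed, for fixed $d>1$.*

*Proof.* By monotonicity and Theorem 4.1, fewer than $q_0$ variables require exponentially many constraints. For (a), observe that $F(t)=2t$ on $[1,2]$ and $F(t)>2t$ for $t>2$. For (b), use $g2^{m/g}\le E(m,g)\le2g2^{m/g}$. □

**Remarks.** By (a), about half of the auxiliary variables of the Rockafellar–Uryasev reformulation can be removed without adding constraints, and no more.

Splitting the integral in (6) at a point of order $\log(1/a)$ shows that one may take $q_0(\varepsilon)=\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$. This is far too large to be informative for practical sample sizes, and we have not tried to optimize it. Some dependence on $\varepsilon$ is necessary: by Example 1, the formula fails for large $m$ when $1\le q-1<1/H(\alpha)$.

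## 5 Few scenarios in the tail

When $k$ is small, several overlapping partitions can do much better than one. Assume that $\mathcal P_1,\dots,\mathcal P_d$ are partitions of $I$, each with at most $b$ blocks. We say that they have *load* $L$ if, for every $S$ with $|S|=k$, there is a partition none of whose blocks contains more than $L$ elements of $S$. Consider the problem of minimizing $k\xi+z$ subject to
$$z\ge\sum_{B\in\mathcal P_l}z_{l,B},\qquad z_{l,B}\ge\sum_{i\in J}(y_i-\xi) \tag{17}$$
for all $l=1,\dots,d$, all $B\in\mathcal P_l$ and all $J\subseteq B$ with $|J|\le L$.

**Lemma 5.1** *If the partitions have load $L$, then (17) is a linear reformulation with at most $db+2$ auxiliary variables.*

*Proof.* Given $S$ with $|S|=k$, take the corresponding partition and add the constraints with $J=B\cap S$. This gives $k\xi+z\ge\sum_{i\in S}y_i$, so the optimal value is at least $T(y)$.

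Conversely, let $\xi$ be the $k$-th largest entry of $y$, and put $z_{l,B}=\sum_{i\in B}\max\{0,y_i-\xi\}$ and $z=\sum_{i\in I}\max\{0,y_i-\xi\}$. This point is feasible and has value $T(y)$. □

Families of load one are perfect hash families. In the next theorem, the existence proof and the grouping of rows are standard arguments from that subject; see [1]. Coordinatewise products are used as in the work of Rao and Vardy [10].

**Theorem 5.1** *Assume that $k\ge2$ is fixed and $m\to\infty$.*

*(a) For every fixed integer $d\ge k$, there is a linear reformulation with $O(m^{(k-1)/d})$ auxiliary variables and $dm+O(m^{(k-1)/d})$ constraints.*

*(b) For every fixed integer $\ell\ge1$ and fixed $\delta\in(0,1)$, every regular reformulation with at most $(\ell(k-1)+1-\delta)m$ constraints has $\Omega(m^{1/\ell})$ auxiliary variables.*

*Proof.* (a) Let $b=\lceil4k^2m^{(k-1)/d}\rceil$. Take $d$ independent random maps from a set of $2m$ points to $\{1,\dots,b\}$. The expected number of $k$-sets on which no map is injective is at most $(2m)^k(k^2/b)^d\le m$. Fix maps with at most $m$ such sets, delete one point from each, and keep $m$ of the remaining points. We obtain partitions of load one. For them, (17) has at most $d(m+b+1)$ constraints.

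(b) Put $d=\ell(k-1)$ and take the rows of Theorem 3.1. Let $U_i$ be the union of $\{i\}$ and of all sets $A_c$ that contain $i$.

At least $\delta m/(d+1)$ scenarios $i$ have at most $d$ rows with $A_c=\{i\}$. Moreover, $\sum_i|U_i|\le m+k^2N=O(m)$. So there is a constant $K$ such that $\Omega(m)$ of these scenarios also satisfy $|U_i|\le K$.

Fix such an $i$. Split the rows with $A_c=\{i\}$ into at most $k-1$ nonempty groups of at most $\ell$ rows. We claim that, for some group, the intersection of the supports is contained in $U_i$.

Otherwise, choose for each group an element of that intersection outside $U_i$. Add $i$ and further elements outside $U_i$ to form a set $S$ of size $k$. Some row $c$ through $i$ agrees with $S$. Then $i\in A_c\subseteq S\cap U_i=\{i\}$, so $c$ belongs to one of the groups. But then $B_c\cap S$ contains the element chosen for that group, which is a contradiction.

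Take the coordinatewise product of the vectors $v_c$ in the group provided by the claim, repeating factors so that there are exactly $\ell$. Its support contains $i$ and has at most $K$ elements. The products of $\ell$ vectors of $V$ span a space of dimension at most $q^\ell$. Lemma 4.1, applied to this space, gives $q^\ell\ge\Omega(m)/K$. □

**Remarks.** Taking $d=k$ and $\ell=1$, we see that $(k+o(1))m$ constraints are necessary and sufficient for having $o(m)$ auxiliary variables. For $\ell\ge2$ and a budget of $(\ell(k-1)+\frac12)m$ constraints, the least number of auxiliary variables is $\Theta(m^{1/\ell})$.

The conclusion of Corollary 4.1(b) fails whenever $k\le m^{1/2-\delta}$ with $\delta>0$ fixed. Take $d=k$ random maps into $b=\lceil km^\delta\rceil$ classes, and let $L=\lceil3/\delta\rceil$. One map puts $L+1$ elements of a given $k$-set in the same class with probability at most $k^{L+1}/b^L\le m^{-2}$. Since $m^km^{-2k}<1$, partitions of load $L$ exist. Then (17) has polynomially many constraints and only $O(m^{1-\delta})$ auxiliary variables.

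## 6 Conclusions

We determined how far the CVaR reformulations of [7] can be improved at a fixed confidence level. Once the number of auxiliary variables exceeds a constant depending on that level, grouping the scenarios into nearly equal blocks is exactly optimal among regular smooth reformulations. For a fixed number $k\ge2$ of tail scenarios, overlapping partitions are better, and $km$ constraints is the asymptotic threshold for a sublinear number of variables.

The lower bounds concern reformulations that are valid for all loss vectors, as those of [7] are. They do not exclude smaller models for particular functions $f_i$. Two cases remain open here: values of $q$ below $q_0(\varepsilon)$, and tails of size $k=m^c$ with $1/2\le c<1$. In the second case we do not know whether polynomially many constraints still require about $m/\log m$ auxiliary variables.

## References

[1] S. R. Blackburn and P. R. Wild, Optimal linear perfect hash families, *Journal of Combinatorial Theory, Series A* 83, pp. 233–250 (1998).

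[2] G. Emdin, A. S. Kulikov, I. Mihajlin and N. Slezkin, CNF encodings of parity, arXiv:2203.01082 (2022).

[3] M. X. Goemans, Smallest compact formulation for the permutahedron, *Mathematical Programming* 153, pp. 5–11 (2015).

[4] F. Grande, A. Padrol and R. Sanyal, Extension complexity and realization spaces of hypersimplices, *Discrete and Computational Geometry* 59, pp. 621–642 (2018).

[5] J. Katz and L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, *Proceedings of the 32nd ACM Symposium on Theory of Computing*, pp. 80–86 (2000).

[6] A. Künzi-Bay and J. Mayer, Computational aspects of minimizing conditional value-at-risk, *Computational Management Science* 3, pp. 3–27 (2006).

[7] J. M. Martínez, Generalized Order-Value Optimization, *TOP* 20, pp. 75–98 (2012).

[8] W. Ogryczak and A. Tamir, Minimizing the sum of the $k$ largest functions in linear time, *Information Processing Letters* 85, pp. 117–122 (2003).

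[9] R. Paturi, P. Pudlák and F. Zane, Satisfiability coding lemma, *Chicago Journal of Theoretical Computer Science*, Article 11 (1999).

[10] S. Rao and A. Vardy, Lower bound on the redundancy of PIR codes, arXiv:1605.01869 (2016).

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance* 26, pp. 1443–1471 (2002).

[13] S. Trukhanov, L. Ntaimo and A. Schaefer, Adaptive multicut aggregation for two-stage stochastic linear programs with recourse, *European Journal of Operational Research* 206, pp. 395–406 (2010).

[14] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43, pp. 441–466 (1991).
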